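# A POINCARÉ LEMMA FOR LIPSCHITZ-LIKE MULTIFUNCTIONS: CURVATURE AND INTEGRABILITY OF SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which Lipschitz-like set-valued mappings on $\mathbb R^n$ with a $C^\infty$ graph coincide locally with the limiting subdifferential of a lower semicontinuous function. Two conditions are shown to be necessary: the graph is coisotropic, and the values, if of positive dimension, have no definite second fundamental form. Under a nondegeneracy assumption on these forms, the two conditions are also sufficient. For single-valued mappings this is the Poincaré lemma. For multivalued ones it reveals an alternative governed by curvature: strongly convex values are impossible, whereas saddle-shaped values are realized by Lipschitz functions. The same construction shows that the closure of every bounded connected minimal submanifold of $\mathbb R^n$ is the subdifferential of one Lipschitz function at every point of a ball.

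*2020 Mathematics Subject Classification.* 49J52, 49J53, 35F21, 53D12.

*Key words and phrases.* Subdifferentials, Lipschitz-like mappings, infimal convolutions, coisotropic submanifolds, saddle surfaces, Hamilton–Jacobi equations.

## 1. Introduction

This paper concerns subdifferential mappings with the *Lipschitz-like*, or Aubin, property. If a function is prox-regular and subdifferentially continuous, this property forces its subdifferential to be single-valued. That was proved by Levy and Poliquin [13] in finite dimensions, and by Bačák, Borwein, Eberhard and Mordukhovich [1] in Hilbert spaces by means of infimal convolutions. Here we assume nothing about the function beyond lower semicontinuity and ask: *which Lipschitz-like mappings are subdifferentials?*

For smooth single-valued mappings the answer is the Poincaré lemma. We consider mappings $F:\mathbb R^n\rightrightarrows\mathbb R^n$ whose graphs are smooth manifolds of any dimension. The symmetry of the Jacobian then becomes the requirement that the graph be *coisotropic*. There is, however, a second obstruction, which has no single-valued counterpart: the *curvature of the values* $F(x)$. No second fundamental form of a value can be definite. Our principal result states that, outside a degenerate borderline case, these are the only local obstructions. For example, no lower semicontinuous function on $\mathbb R^3$ has a subdifferential that agrees locally with the constant paraboloid $v_3=v_1^2+v_2^2$. On the other hand, there is a Lipschitz function whose subdifferential, at every point of a ball, is exactly the part of the saddle $v_3=v_1^2-v_2^2$ over the closed unit disc.

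The closest earlier realization theorem is due to Borwein, Moors and Wang [5], who showed that every nonempty compact *convex* set is the limiting subdifferential of a Lipschitz function at all points. Katriel [12] proved that limiting subdifferentials of Lipschitz functions on the line are generically convex. In higher dimensions they may be nonconvex almost everywhere [4], and connected compact sets with nonempty interior are realized at individual points in [8]. Clarke subdifferentials are characterized in [3] through measurable selections that satisfy a distributional Poincaré condition. We need instead to prescribe a curved set with empty interior at *every* point. This also differs from solving an inclusion for the gradient almost everywhere, as in [7]. A closed constraint on all subgradients is preserved by uniform limits, so there is no larger class of relaxed solutions from which to start.

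Several ingredients have known antecedents. Coisotropy is an analogue of the involutivity theorem for microsupports [11, Theorem 6.5.4], which Vichery [15] related to subdifferentials. The curvature obstruction adapts the classical semiconcavity estimate for convex Hamilton–Jacobi equations [6] to a situation where the equation is known only for subgradients near a given one. The final Baire category step follows [5]. The main new device is a way of enlarging the *superdifferential* of a piecewise smooth solution at one point, by means of an envelope of classical solutions whose parameter varies on a logarithmic scale. A boundary maximum principle shows that the enlargement continues until it contains the whole prescribed value.

Section 2 collects the definitions. Section 3 derives both necessary conditions from infimal convolutions. Section 4 contains the construction, summarized in Theorem 4.7. The characterization, Theorem 5.1, and its consequences are given in Section 5.

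We work in $\mathbb R^n$ with the Euclidean norm $|\cdot|$, and $B_r(x)$ denotes an open ball. "Smooth" means $C^\infty$. Submanifolds are smooth, embedded and without boundary, but need not be closed. Lower semicontinuous is abbreviated to *lsc*.

## 2. Some Preliminaries

**Definition 2.1.** Let $f:\mathbb R^n\to(-\infty,\infty]$ be finite at $x$. The *Fréchet subdifferential* $\hat\partial f(x)$ consists of all $v$ with
$$f(y)\ge f(x)+\langle v,y-x\rangle+o(|y-x|).$$
Such a $v$ is a *proximal subgradient* if the remainder can be taken to be $O(|y-x|^2)$. The (limiting) *subdifferential* $\partial f(x)$ consists of the limits of $v_k\in\hat\partial f(x_k)$ with $x_k\to x$ and $f(x_k)\to f(x)$. For real-valued $f$, the *superdifferential* is the convex set $\partial^+f(x):=-\hat\partial(-f)(x)$.

The following stability property is standard.

**Lemma 2.2.** *Let $f$ be continuous on an open set $\Omega$, let $v\in\hat\partial f(x)$, and let $\varepsilon>0$. Every continuous $g$ that is uniformly close enough to $f$ on $\Omega$ has some $v'\in\hat\partial g(x')$ with $|x'-x|+|v'-v|<\varepsilon$.*

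*Proof.* There is a $C^1$ function $\varphi$ with $\nabla\varphi(x)=v$ such that $f-\varphi$ has a strict local minimum at $x$ [14, Proposition 8.5]. Then $g-\varphi$ has a local minimum at some $x'$ near $x$. Take $v'=\nabla\varphi(x')$. □

A mapping $F:\mathbb R^n\rightrightarrows\mathbb R^n$ is *Lipschitz-like* around $(\bar x,\bar v)\in\operatorname{gph}F$ if there are $L\ge0$ and a neighborhood $V$ of $\bar v$ such that
$$F(x')\cap V\subset F(x'')+L|x'-x''|\,\overline B_1(0)\qquad\text{for all }x',x''\text{ near }\bar x.\tag{1}$$
Suppose that $\operatorname{gph}F$ coincides near $(\bar x,\bar v)$ with a submanifold $\Sigma$. By the Mordukhovich criterion [14, Theorem 9.40], property (1) means that $\Sigma$ has no nonzero normal of the form $(x^*,0)$ at this point. Equivalently, the projection $\pi(x,v):=x$ is a submersion on $\Sigma$ there. After shrinking $\Sigma$, the fibers
$$S_x:=\{v\mid (x,v)\in\Sigma\}$$
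are therefore submanifolds of a common dimension $d$. We then say that $F$ is a *smooth Lipschitz-like mapping* around $(\bar x,\bar v)$ with *$d$-dimensional values*.

If $\nu$ is normal to a submanifold $S\subset\mathbb R^n$ at $q$, the corresponding *second fundamental form* on $T_qS$ is
$$Q_\nu(\tau):=\langle\nu,\gamma''(0)\rangle,$$
where $\gamma$ is any smooth curve in $S$ with $\gamma(0)=q$ and $\gamma'(0)=\tau$. A quadratic form is *indefinite* if it takes both positive and negative values.

**Definition 2.3.** Let $F$ be as above, and let $Q_\nu$ be the second fundamental forms of $S_{\bar x}$ at $\bar v$. We say that,  at $(\bar x,\bar v)$, the mapping $F$ is:

(i) of *convex type* if $d\ge1$ and some $Q_\nu$ is definite;

(ii) of *saddle type* if, after shrinking $\Sigma$, there is a smooth family of affine subspaces $A(x)\supset S_x$ of fixed dimension such that $Q_\nu$ is indefinite for every nonzero normal $\nu$ parallel to $A(\bar x)$;

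(iii) *nondegenerate* if it is of one of these two types.

The types exclude each other, because $Q_\nu=0$ when $\nu\perp A(\bar x)$. The main case of (ii) is $A(x)=\mathbb R^n$. Smaller subspaces allow for flat values and, in particular, for single-valued mappings. If $F$ is degenerate, then some $Q_\nu$ with $\nu\ne0$ is semidefinite while none is definite. The linear maps $\nu\mapsto Q_\nu$ with this property form a closed nowhere dense set.

We equip $\mathbb R^n\times\mathbb R^n$ with the 1-form $\alpha:=\langle v,dx\rangle$ and the symplectic form $\omega:=d\alpha$. The $\omega$-orthogonal complement of a subspace $T$ is written $T^\omega$, and $T$ is *Lagrangian* if $T^\omega=T$.

**Definition 2.4.** A submanifold $\Sigma\subset\mathbb R^n\times\mathbb R^n$ is *coisotropic* if $T^\omega\subset T$ for each of its tangent spaces $T$.

Equivalently, the Hamiltonian vector field of every function vanishing on $\Sigma$ is tangent to $\Sigma$. This is the same as saying that the Poisson bracket of any two such functions vanishes on $\Sigma$. Hypersurfaces and products $\mathbb R^n\times S$ are always coisotropic. The graph of a smooth single-valued mapping is coisotropic exactly when its Jacobian is symmetric.

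## 3. Necessary Conditions via Infimal Convolutions

The first condition comes from the quadratic infimal convolution
$$f_\lambda(z):=\inf_y\Big(f(y)+\frac1{2\lambda}|z-y|^2\Big).$$

**Proposition 3.1.** *Let $f$ be lsc. If the intersection of $\operatorname{gph}\partial f$ with an open set is a submanifold $\Sigma$, then $\Sigma$ is coisotropic.*

*Proof.* The pairs $(x,v)$ for which $v$ is a proximal subgradient at $x$ are dense in $\Sigma$ [14, Corollary 8.47]. Fix such a pair, and redefine $f$ to be $\infty$ outside a small closed ball centered at $x$. For small $\lambda$, the point $x$ is then the unique minimizer in the definition of $f_\lambda(x+\lambda v)$.

By compactness, all minimizers $y$ for $f_\lambda(z)$ tend to $x$ as $z\to x+\lambda v$. Each of them satisfies $(z-y)/\lambda\in\hat\partial f(y)$, and this vector equals $\nabla f_\lambda(z)$ when the gradient exists. Thus, at points of differentiability near $x+\lambda v$,
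$$J(z):=\big(z-\lambda\nabla f_\lambda(z),\,\nabla f_\lambda(z)\big)\in\Sigma,$$
and $J(z)\to(x,v)$ as $z\to x+\lambda v$.

The function $f_\lambda-|\cdot|^2/(2\lambda)$ is concave. By Alexandrov's theorem [14, Theorem 13.51], at almost every $z$ the mapping $\nabla f_\lambda$ is differentiable relative to its dense domain, with a symmetric derivative $P$. At such a point, the tangent space $T$ of $\Sigma$ at $J(z)$ contains the Lagrangian subspace
$$E:=\{(k-\lambda Pk,\,Pk)\mid k\in\mathbb R^n\}.$$
Hence $T^\omega\subset E^\omega=E\subset T$. This holds on a dense subset of $\Sigma$, and so everywhere by continuity. □

The second condition comes from the infimal convolution with a multiple of the norm. Note that the next theorem says nothing about subgradients far from $\bar v$ in its hypothesis, and that $f$ may take infinite values.

**Theorem 3.2.** *Let $f$ be lsc and $\bar v\in\hat\partial f(\bar x)$. Let $h$ be a $C^2$ function near $(\bar x,\bar v)$ such that $\nabla_vh(\bar x,\bar v)\ne0$ and $\nabla^2_{vv}h(\bar x,\bar v)$ is positive definite. Assume that*
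$$h(x,v)=0\quad\text{for all }(x,v)\in\operatorname{gph}\hat\partial f\text{ near }(\bar x,\bar v).\tag{2}$$
*Then $f$ is strictly differentiable at $\bar x$. In particular, $\partial f(\bar x)=\{\bar v\}$.*

*Proof.* We may assume that $\bar x=\bar v=0$ and $f(0)=0$. It suffices to show that, for every small $\rho>0$, the function $f$ is $\rho$-Lipschitz near $0$.

*Step 1: a family of convex bodies.* Let $h_2$ be the second-order Taylor polynomial of $h(0,\cdot)$ at $0$, and let $\chi$ be a smooth cutoff function equal to $1$ near $0$. Replace $h$ by $h_2(v)+\chi(v/\delta)\big(h(x,v)-h_2(v)\big)$. This does not change $h$ near $(0,0)$. If $\delta$ is small, there are constants $\mu,M,L,c_0>0$ and a point $a$ such that, for all $x$ near $0$:

- $\nabla^2_{vv}h(x,\cdot)\ge\mu I$ on $\mathbb R^n$, and $h(x,a)\le-c_0$;
- the convex sets $C_x:=\{v\mid h(x,v)\le0\}$ are uniformly bounded, and $|\nabla_vh(x,\cdot)|\le M$ on $C_x$;
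- $h$ is $L$-Lipschitz in $x$.

Let $\sigma_x$ be the support function of $C_x-a$. If $q$ maximizes $\langle u,\cdot\rangle$ on $C_x$ for some $u\neq0$, then $u$ is a positive multiple of $\nabla_vh(x,q)$. Strong convexity gives $\langle u,q'-q\rangle\le-\frac{\mu|u|}{2M}|q'-q|^2$ for all $q'\in C_x$. Maximizing $\langle u\pm k,q'-q\rangle$ over $q'$, we obtain
$$\sigma_x(u+k)+\sigma_x(u-k)-2\sigma_x(u)\le\frac{M|k|^2}{\mu|u|}.\tag{3}$$
Also, convexity of $h(x,\cdot)$ along rays from $a$ shows that, for $0<\eta<1$,
$$|h(x,v)|<c_0\eta\quad\Longrightarrow\quad v-a\in(1+\eta)(C_x-a)\setminus(1-\eta)(C_x-a).\tag{4}$$

*Step 2: the infimal convolution.* Choose $\rho,s>0$ so small that (2) and the properties in Step 1 hold for $|x|\le s$ and $|v|\le\rho$. Decrease $s$ so that $f(y)\ge-\rho|y|/4$ for $|y|\le s$. Define
$$g(z):=\min_{|y|\le s}\big(f(y)+\rho|z-y|\big).$$
This function is $\rho$-Lipschitz and satisfies
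$$-\rho|z|/4\le g(z)\le\rho|z|.\tag{5}$$
Let $r(z)$ be the largest distance from $z$ to a minimizer in this definition. The function $r$ is upper semicontinuous, and comparison with $y=0$ gives $r(z)\le2|z|$.

For $|z|\le s/4$, every minimizer $y$ lies in $B_s(0)$. Hence $f(y+k)-f(y)\ge g(z+k)-g(z)$ for small $k$, and so
$$\hat\partial g(z)\subset\hat\partial f(y)\cap\overline B_\rho(0).\tag{6}$$
If $r=0$ near $0$, then $f=g$ near $0$ and the proof is finished. Suppose instead that $r(z_1)>0$ for points $z_1$ arbitrarily close to $0$.

Given such a $z_1$, let $z_0$ maximize $r(z)-4|z-z_1|$ on $\overline B_{s/4}(0)$, and put $\ell:=r(z_0)$. The maximum is positive, so $\ell>0$ and $|z_0|\le2|z_1|$. Moreover, $r(z)\le\ell+4|z-z_0|$ on this ball. From (2) and (6), and by passing to limits, we get
$$|h(z_0,v)|\le L\big(\ell+5|z-z_0|\big)\qquad\text{for }|z|<s/4,\ v\in\partial g(z).\tag{7}$$
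Choose a unit vector $e$ such that $z_0+\ell e$ is a minimizer for $g(z_0)$, and set
$$\psi(t):=g(z_0+te)-g(z_0).$$
Since $g\le f$ on $\overline B_s(0)$, we have $\psi(\ell)\le-\rho\ell$.

*Step 3: approximate concavity.* We claim that there are $\Lambda,t_0>0$, independent of $z_1$ when $z_1$ is small, such that
$$\psi(2t)-2\psi(t)\le\Lambda t^{4/3}\qquad\text{for }\ell\le t\le t_0.\tag{8}$$
Put $z:=z_0+te$, $\tau:=t^{2/3}$, $\eta:=12L\tau/c_0$, $\sigma:=\sigma_{z_0}$ and $\tilde g:=g-\langle a,\cdot\rangle$. For small $t_0$ we have $t\le\tau$, $\eta<1$ and $\overline B_\tau(z)\subset B_{s/4}(0)$. The right-hand side of (7) is at most $11L\tau$ on $\overline B_\tau(z)$. By (4), all subgradients of $\tilde g$ on this ball lie in $(1+\eta)(C_{z_0}-a)$, and none lies in $(1-\eta)(C_{z_0}-a)$.

The latter fact and the sum rule [14, Exercise 10.10] show that $\tilde g+(1-\eta)\sigma(z-\cdot)$ has no local minimum in $B_\tau(z)$. Thus there is $y$ with $|y-z|=\tau$ and
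$$\tilde g(y)+(1-\eta)\sigma(z-y)\le\tilde g(z).$$
The former fact and the mean value theorem give
$$\tilde g(z\pm te)\le\tilde g(y)+(1+\eta)\sigma(z-y\pm te).$$
Combining these inequalities with (3), we obtain
$$g(z+te)+g(z-te)-2g(z)\le\frac{2Mt^2}{\mu\tau}+4\eta\,\sigma(z-y).$$
Both terms on the right are $O(t^{4/3})$, uniformly in $z_1$. This proves (8).

*Step 4: the contradiction.* Decrease $t_0$ so that $2\Lambda t_0^{1/3}\le\rho/2$, and then take $|z_1|<t_0/20$. We have $\ell\le4|z_1|<t_0$, so some $t=2^j\ell$ with $j\ge0$ lies in $(t_0/2,t_0]$. Divide (8), written at $2^i\ell$, by $2^{i+1}\ell$ and sum over $0\le i<j$. This yields
$$\frac{\psi(t)}t\le-\rho+\frac\Lambda2\sum_{0\le i<j}(2^i\ell)^{1/3}\le-\rho+2\Lambda t_0^{1/3}\le-\frac\rho2.$$
By (5), however, $\psi(t)\ge-\rho t/4-5\rho|z_0|/4$. Hence $t\le5|z_0|\le10|z_1|<t_0/2$, which is a contradiction. □

It follows that, in finite dimensions, one curved constraint can take the place of prox-regularity and subdifferential continuity in [1, Theorem 5.4].

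**Corollary 3.3.** *Under the assumptions of Theorem 3.2, if $\partial f$ is Lipschitz-like around $(\bar x,\bar v)$, then $f$ is $C^{1,1}$ near $\bar x$.*

*Proof.* By strict differentiability, $f$ is Lipschitz near $\bar x$, and all its subgradients at $x$ tend to $\bar v$ as $x\to\bar x$. Theorem 3.2 therefore applies at every nearby point of differentiability, so $\partial f$ is single-valued on a dense subset of a neighborhood of $\bar x$. Taking $x''$ in this subset in (1), we see that $\partial f$ is single-valued and Lipschitz near $\bar x$. The conclusion follows from [14, Theorem 9.18]. □

## 4. Functions with Prescribed Subdifferentials

The construction uses the geometry of the values only through the following property. A *coordinate ball* in a submanifold is the preimage of a closed Euclidean ball contained in the range of a coordinate map.

**Definition 4.1.** A submanifold $S\subset\mathbb R^n$ of positive dimension has the *Hopf property* if the following holds. Whenever $\nu\ne0$ and $\langle\nu,\cdot\rangle$ attains its maximum over a coordinate ball of $S$ at a boundary point $q$ of that ball, $\nu$ is not normal to $S$ at $q$.

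In particular, no nonzero linear function has a local maximum on such an $S$.

**Proposition 4.2.** *A submanifold $S$ of positive dimension has the Hopf property in each of the following cases:*

(i) *at every point, $Q_\nu$ is indefinite for every nonzero normal $\nu$;*

(ii) *$S$ is connected, has zero mean curvature, and lies in no affine hyperplane.*

*Proof.* Let $\nu$ and $q$ be as in the definition, and suppose that $\nu$ is normal at $q$. Then $Q_\nu(\tau)\le0$ on the open half-space of tangent vectors pointing into the ball. Being even and continuous, $Q_\nu$ is nonpositive everywhere. This is impossible in case (i).

In case (ii), $S$ is real-analytic and $\langle\nu,\cdot\rangle$ is a nonconstant harmonic function on it. This function is therefore nonconstant on the ball. By the strong maximum principle and Hopf's boundary lemma [9, Theorem 3.5 and Lemma 3.4], its differential at $q$ is nonzero. So $\nu$ is not normal at $q$. □

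For the rest of this section, $\Sigma\subset\mathbb R^n\times\mathbb R^n$ is a bounded coisotropic submanifold on which $\pi$ is a submersion, and $X\subset\mathbb R^n$ is a closed ball.

A *chart* is a symplectic diffeomorphism $\kappa$ from an open set $\mathcal O\subset\mathbb R^{2n}$ onto a convex open set that maps $\Sigma\cap\mathcal O$ onto the intersection of $\kappa(\mathcal O)$ with a linear subspace. By the normal form for coisotropic submanifolds [10, Theorem 21.2.4], every point of $\Sigma$ lies in a chart.

A *patch* is a pair $(D,u)$, where $D\subset\mathbb R^n$ is compact, $u$ is smooth on a neighborhood of $D$, and the graph of $\nabla u$ lies in $\Sigma\cap\mathcal O$ for a single chart.

**Lemma 4.3.** (i) *For each $(x_0,p)\in\Sigma$ there is a patch $(D,u)$ with $x_0\in\operatorname{int}D$ and $\nabla u(x_0)=p$.*

(ii) *Let $(D,u)$ be a patch, $x_0\in D$ and $p=\nabla u(x_0)$. For $q\in S_{x_0}$ near $p$ there are patches $(D,u_q)$ in the same chart, with $u_q(x)$ jointly smooth in $(x,q)$, such that*
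$$u_p=u,\qquad u_q(x_0)=u(x_0),\qquad\nabla u_q(x_0)=q.$$

*Proof.* (i) Let $T$ be the tangent space of $\Sigma$ at $(x_0,p)$, and let $V:=\{0\}\times\mathbb R^n$. Since $\pi$ is a submersion, $T+V=\mathbb R^{2n}$, and so $T^\omega\cap V=\{0\}$. Thus $T^\omega$ is the graph of a linear map $P$ defined on a subspace of $\mathbb R^n$.

The form $\omega$ vanishes on $T^\omega$, so $\langle Pk,k'\rangle$ is symmetric on that subspace. Hence $P$ extends to a symmetric operator on $\mathbb R^n$. The graph $E$ of the extension is Lagrangian and contains $T^\omega$, so $E\subset T$.

In a chart, take the affine subspace through the image of $(x_0,p)$ whose direction corresponds to $E$. Its preimage is a Lagrangian submanifold of $\Sigma$ with tangent space $E$ at $(x_0,p)$. Near this point it is the graph of a closed 1-form, and hence of a gradient.

(ii) Let $\kappa$ be the chart of the patch. Choose a bounded open set $U\supset D$ with closure in the domain of $u$. Choose also a convex open set $G$, relatively compact in $\kappa(\mathcal O)$, that contains the image of the graph of $\nabla u$ over $\overline U$. For $q\in S_{x_0}$ near $p$, the map
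$$\Psi_q:=\kappa^{-1}\big(\kappa(\cdot)+\kappa(x_0,q)-\kappa(x_0,p)\big)$$
is defined on $\kappa^{-1}(G)$. It is symplectic, sends points of $\Sigma$ to points of $\Sigma$, and sends $(x_0,p)$ to $(x_0,q)$.

Its domain is simply connected, so $\Psi_q^*\alpha-\alpha=d\phi_q$ with $\phi_q(x_0,p)=0$, and $\phi_q$ depends smoothly on $q$. Writing $\Psi_q(x,\nabla u(x))=(\xi_q(x),\zeta_q(x))$, we get
$$\langle\zeta_q,d\xi_q\rangle=d\big(u+\phi_q(\cdot,\nabla u)\big).$$
As $q\to p$, the map $\xi_q$ tends to the identity in $C^1(\overline U)$. It therefore has an inverse on a fixed neighborhood of $D$, depending smoothly on $q$. The function $u_q:=\big(u+\phi_q(\cdot,\nabla u)\big)\circ\xi_q^{-1}$ has gradient $\zeta_q\circ\xi_q^{-1}$ and all the required properties. □

**Definition 4.4.** A function $f:X\to\mathbb R$ is a *piecewise solution* if there are finitely many patches $(D_i,u_i)$, with the sets $D_i$ covering $X$, such that
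$$f(x)=\min\{u_i(x)\mid x\in D_i\}\qquad\text{and}\qquad u_i>f\ \text{ on }X\cap\operatorname{bd}D_i\ \text{ for all }i.$$

The following facts are direct consequences of the definition.

- Near each $x\in X$, the function $f$ is the minimum of those $u_i$ for which $x\in\operatorname{int}D_i$. Hence piecewise solutions are Lipschitz with a common constant. For $x\in\operatorname{int}X$, each element of $\hat\partial f(x)$ is the gradient of an active $u_i$, so $\hat\partial f(x)\subset S_x$.
- The minimum of two piecewise solutions is a piecewise solution.
- If $(D,u)$ is a patch with $u>f$ on $X\cap\operatorname{bd}D$, we may *add* it to the list. This gives a piecewise solution equal to $\min\{f,u\}$ on $X\cap D$ and to $f$ elsewhere.

We also use a simple estimate. If $K$ is a compact subset of $\operatorname{int}\partial^+f(x_0)$, there is $c>0$ such that
$$f(x)\le f(x_0)+\langle k,x-x_0\rangle-2c|x-x_0|\qquad\text{for all }k\in K\text{ and all }x\text{ near }x_0.\tag{9}$$
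Indeed, a neighborhood of $K$ lies in the convex hull of finitely many supergradients.

The next lemma is the core of the construction. It lets us follow a curve in a fiber from inside the superdifferential to a point that may lie outside it.

**Lemma 4.5.** *Let $f$ be a piecewise solution and $x_0\in\operatorname{int}X$. Let $\Phi(x,a)$ be smooth for $x$ near $x_0$ and $a$ near an interval $[0,b]$, with $\Phi(x_0,a)=f(x_0)$. Suppose that all the points $(x,\nabla_x\Phi(x,a))$ belong to $\Sigma$ and lie in one chart. Put $\gamma(a):=\nabla_x\Phi(x_0,a)$, and assume that*
$$\gamma(0)\in\operatorname{int}\partial^+f(x_0),\qquad\gamma(b)-\gamma'(a)\in\operatorname{int}\partial^+f(x_0)\quad\text{for all }a\in[0,b].\tag{10}$$
*Then there are piecewise solutions $g\le f$, arbitrarily close to $f$ in the uniform norm, with $g(x_0)=f(x_0)$ and $\gamma(b)\in\partial^+g(x_0)$.*

*Proof.* Assume that $x_0=0$ and $f(0)=0$, and denote derivatives in $a$ by subscripts. Uniformly in $a$, we have
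$$\Phi(x,a)=\langle\gamma(a),x\rangle+O(|x|^2),\qquad\Phi_a(x,a)=\langle\gamma'(a),x\rangle+O(|x|^2).$$
By (9) and (10), there are $c,\Lambda>0$ such that, for all sufficiently small $\rho$, all $|x|\le\rho$ and all $a\in[0,b]$,
$$f(x)\le\Phi(x,0)-c|x|,\tag{11}$$
$$f(x)\le\Phi(x,b)-\Phi_a(x,a)-c|x|,\tag{12}$$
and $|\Phi_a(x,a)|,\,|\Phi_{aa}(x,a)|\le\Lambda|x|$.

Choose $0<s_1<s_2<c\rho/b$ and a smooth nonincreasing function $\theta:\mathbb R\to[0,b]$ with
$$\theta=b\ \text{ on }(-\infty,s_1],\qquad\theta=0\ \text{ on }[s_2,\infty),\qquad|s\theta'(s)|\le\frac c{4\Lambda}.$$
This is possible when $s_2/s_1$ is large, because $\int_{s_1}^{s_2}ds/s$ is then large. For $|x|\le\rho$ define
$$G(x,s):=\Phi(x,\theta(s))+\int_0^st\,\theta'(t)\,dt,\qquad w(x):=\max_{s\in\mathbb R}G(x,s).$$
The function $w$ is continuous, $w(0)=0$, and
$$w\ge\Phi(\cdot,b),\qquad w\ge\Phi(\cdot,0)-bs_2.\tag{13}$$

Consider the compact set $Z:=\{x\in\overline B_\rho(0)\mid w(x)\le f(x)\}$. By (11) and (13), its points satisfy $|x|\le bs_2/c<\rho$. By (12) and (13), they satisfy $-\Phi_a(x,a)\ge c|x|$ for all $a$. Thus $Z$ is contained in the union of the open sets
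$$O_0:=\{x\in B_\rho(0)\mid\Lambda|x|<s_1\},$$
$$O_1:=\{x\in B_\rho(0)\mid-\Phi_a(x,a)>c|x|/2\ \text{ for all }a\in[0,b]\}.$$

We show that $w$ is smooth on $O_0\cup O_1$. Observe that
$$\partial_sG(x,s)=\theta'(s)\,e(x,s),\qquad\text{where }\ e(x,s):=s+\Phi_a(x,\theta(s)).$$
If $x\in O_0$, then $e(x,s)>0$ for $s\ge s_1$. Hence $G(x,\cdot)$ is nonincreasing, and $w(x)=\Phi(x,b)$.

If $x\in O_1$, then $x\neq0$ and $e(x,s)<0$ for $s\le c|x|/2$. For $s\ge c|x|/2$ we have
$$\partial_se(x,s)=1+\Phi_{aa}(x,\theta(s))\,\theta'(s)\ge1-\Lambda|x|\,\frac c{4\Lambda s}\ge\frac12.$$
So $e(x,\cdot)$ has a unique zero $s(x)$, which is smooth in $x$ by the implicit function theorem. Since $\theta'\le0$, this zero maximizes $G(x,\cdot)$. Consequently $w(x)=G(x,s(x))$ is smooth on $O_1$, and
$$\nabla w(x)=\nabla_x\Phi\big(x,\theta(s(x))\big).$$
On both sets, the graph of $\nabla w$ lies in $\Sigma$ and in the given chart.

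Let $D\subset O_0\cup O_1$ be a compact neighborhood of $Z$. Then $(D,w)$ is a patch with $w>f$ on $\operatorname{bd}D$. Adding it to $f$ gives a piecewise solution $g\le f$. We have $g(0)=0$ and $g\le\Phi(\cdot,b)$ near $0$, so $\gamma(b)\in\partial^+g(0)$. Finally, (13) gives $0\le f-g\le\max_{\overline B_\rho(0)}|f-\Phi(\cdot,b)|$, which tends to $0$ with $\rho$. □

We can now create any admissible gradient at any point by a uniformly small perturbation.

**Lemma 4.6.** *Let $f$ be a piecewise solution and $x_0\in\operatorname{int}X$. Suppose that $S:=S_{x_0}$ is connected and has the Hopf property. Then, for every $\bar q\in S$ and $\varepsilon>0$, there is a piecewise solution $\tilde f$ with $|\tilde f-f|<2\varepsilon$ on $X$ that is smooth near $x_0$ and satisfies $\nabla\tilde f(x_0)=\bar q$.*

*Proof.* Let $\mathcal G$ be the family of piecewise solutions $g$ with $f-\varepsilon<g\le f$ on $X$ and $g(x_0)=f(x_0)$. Put
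$$R:=\bigcup_{g\in\mathcal G}\partial^+g(x_0),\qquad C:=\operatorname{int}R.$$
The family $\mathcal G$ is closed under finite minima. The superdifferential at $x_0$ of such a minimum contains those of its members. Hence $R$ is convex, and every compact subset of $C$ lies in $\operatorname{int}\partial^+g(x_0)$ for a single $g\in\mathcal G$.

*Step 1: $C$ meets $S$.* Let $(D,u)$ be a patch of $f$ that is active at $x_0$, and put $p:=\nabla u(x_0)$. Then $x_0\in\operatorname{int}D$. For $q\in S$ near $p$, the function $u_q$ of Lemma 4.3(ii) satisfies $u_q>f$ on $X\cap\operatorname{bd}D$ and $u_q>f-\varepsilon$ on $X\cap D$. Adding $(D,u_q)$ to $f$ shows that $q\in R$.

Thus $R$ contains a neighborhood of $p$ in $S$. If $p\notin C$, some nonzero linear function would attain its maximum over the convex set $R$ at $p$. It would then have a local maximum on $S$, contrary to the Hopf property. Hence $p\in C$. In particular, $R\subset\overline C$.

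*Step 2: $C$ contains $S$.* Suppose not. As $S$ is connected, the open subset $S\cap C$ has a boundary point in $S$. In local coordinates there, take a nearby point of $S\cap C$ and the largest open ball around it contained in $S\cap C$. We obtain a coordinate ball that lies in $\overline C$ and has a boundary point $q\notin C$.

The affine tangent space $q+T_qS$ must meet $C$. Otherwise, separation would give a nonzero normal $\nu$ to $S$ at $q$ with $\langle\nu,\cdot\rangle\le\langle\nu,q\rangle$ on $\overline C$, again contradicting the Hopf property. Choose $\tau\in T_qS$ with $q-\tau\in C$, and a smooth curve $\beta$ in $S$ with $\beta(0)=q$ and $\beta'(0)=\tau$. For small $t>0$ we have
$$\beta(-t)\in C,\qquad\beta(t)-\beta'(a)\in C\ \text{ for }|a|\le t,\qquad\beta(t)\notin\overline C.\tag{14}$$
The middle assertion follows by continuity. The other two follow from $q\in\overline C\setminus C$, the convexity of $C$, and the identities
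$$\beta(-t)=(1-t)q+t\big(q-\tau+O(t)\big),\qquad(1+t)q=\beta(t)+t\big(q-\tau+O(t)\big).$$

Apply both parts of Lemma 4.3 at $(x_0,q)$, normalizing the value at $x_0$ to be $f(x_0)$. For small $t$, this gives a family $\Phi(x,a):=u_{\beta(a-t)}(x)$ with $a\in[0,2t]$, as required in Lemma 4.5. By (14), condition (10) holds for some $g\in\mathcal G$ in place of $f$.

Since $X$ is compact, $\min_X(g-f)>-\varepsilon$. Lemma 4.5 therefore produces a member of $\mathcal G$ that has $\beta(t)$ as a supergradient at $x_0$. Thus $\beta(t)\in R\subset\overline C$, contradicting (14).

*Step 3: making $\bar q$ a gradient.* By Step 2, $\bar q\in\operatorname{int}\partial^+g(x_0)$ for some $g\in\mathcal G$. Use Lemma 4.3(i) to find a patch function $u$ near $x_0$ with $u(x_0)=g(x_0)$ and $\nabla u(x_0)=\bar q$. By (9), we have $u(x)\ge g(x)+c|x-x_0|$ on a small ball $\overline B_\rho(x_0)\subset X$. For $0<\delta<\min\{\varepsilon,c\rho\}$, add the patch $(\overline B_\rho(x_0),\,u-\delta)$ to $g$. The result is within $\delta$ of $g$ and equals $u-\delta$ near $x_0$. □

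**Theorem 4.7.** *Let $\Sigma$ be a bounded coisotropic submanifold on which $\pi$ is a submersion, and let $X$ be a closed ball. Suppose that $S_x$ is connected and has the Hopf property for every $x\in\operatorname{int}X$. Then every piecewise solution on $X$ is a uniform limit of Lipschitz functions $f$ satisfying*
$$\partial f(x)=\{v\mid(x,v)\in\overline\Sigma\}\qquad\text{for all }x\in\operatorname{int}X.\tag{15}$$

*Proof.* Let $\mathcal X$ be the closure of the set of piecewise solutions in $C(X)$. It is a complete metric space consisting of Lipschitz functions. By Lemma 2.2, each $f\in\mathcal X$ satisfies the inclusion "$\subset$" in (15).

Let $(x_j,q_j)$ be a dense sequence in the part of $\Sigma$ over $\operatorname{int}X$. Let $\mathcal X_{jk}$ be the set of $f\in\mathcal X$ for which $\operatorname{gph}\hat\partial f$ contains a point at distance less than $1/k$ from $(x_j,q_j)$, over $\operatorname{int}X$. This set is open by Lemma 2.2 and dense by Lemma 4.6.

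By Baire's theorem, the intersection of all the $\mathcal X_{jk}$ is dense in $\mathcal X$. Each function in this intersection also satisfies the inclusion "$\supset$" in (15). □

## 5. Characterization of Lipschitz-like Subdifferentials

We now combine the two preceding sections.

**Theorem 5.1.** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^n$ be a smooth Lipschitz-like mapping around $(\bar x,\bar v)$. Consider the following assertions.*

(a) *There is an lsc function $f$ such that $\operatorname{gph}\partial f$ and $\operatorname{gph}F$ coincide near $(\bar x,\bar v)$.*

(b) *There is a Lipschitz function $f$ as in (a) which also satisfies $\partial f(x)\subset F(x)$ for all $x$ near $\bar x$.*

(c) *The graph of $F$ is coisotropic near $(\bar x,\bar v)$, and $F$ is not of convex type at $(\bar x,\bar v)$.*

*Then* (b) $\Rightarrow$ (a) $\Rightarrow$ (c). *If $F$ is nondegenerate at $(\bar x,\bar v)$, the three assertions are equivalent.*

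*Proof.* The implication (b) $\Rightarrow$ (a) is trivial.

Assume (a). The graph is coisotropic by Proposition 3.1. Suppose that $F$ is of convex type, and choose a normal $\nu$ for which $Q_\nu$ is negative definite. Let $h_1,\dots,h_{n-d}$ be local defining functions of $\Sigma$. Since $\pi$ is a submersion, their gradients in $v$ form a basis of the normal space of $S_{\bar x}$ at $\bar v$. Some linear combination $h_0$ of them therefore has $\nabla_vh_0(\bar x,\bar v)=\nu$.

Differentiating $h_0(\bar x,\cdot)=0$ twice along curves in $S_{\bar x}$ shows that $\nabla^2_{vv}h_0(\bar x,\bar v)$ equals $-Q_\nu$ on the tangent space. For large $\Lambda$, the function
$$h:=h_0+\Lambda\sum_{j=1}^{n-d}h_j^2$$
thus has a nonzero gradient and a positive definite Hessian in $v$ near $(\bar x,\bar v)$. It also vanishes on $\Sigma$.

By the definition of $\partial f$, there are pairs $(x,v)\in\operatorname{gph}\hat\partial f$ arbitrarily close to $(\bar x,\bar v)$. At such a pair, Theorem 3.2 gives $\partial f(x)=\{v\}$. But near $v$ this set coincides with the manifold $S_x$ of dimension $d\ge1$. This contradiction proves (c).

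Now assume (c) and nondegeneracy, so that $F$ is of saddle type. The indefiniteness condition in Definition 2.3(ii) persists at nearby points, by continuity and compactness of the set of unit normals. We may assume that it holds throughout $\Sigma$.

*Case 1: $A(x)=\mathbb R^n$.* Here $d\ge1$. Using the local form of a submersion, choose a relatively compact open neighborhood $\Sigma_0$ of $(\bar x,\bar v)$ in $\Sigma$ whose nonempty fibers are diffeomorphic to balls. These fibers have the Hopf property by Proposition 4.2(i).

Lemma 4.3(i), applied to $\Sigma_0$, gives a patch $(D,u)$ with $\bar x\in\operatorname{int}D$. Then $u$ is a piecewise solution on any closed ball $X\subset\operatorname{int}D$ centered at $\bar x$. Theorem 4.7 provides a Lipschitz function whose subdifferential graph agrees with $\overline{\Sigma_0}\subset\Sigma$ over $\operatorname{int}X$. Any Lipschitz extension of it satisfies (b).

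*Case 2: $\dim A(x)=m<n$.* Write
$$A(x)=\{v\mid\langle Y_i(x),v\rangle=b_i(x),\ i=1,\dots,n-m\},$$
with smooth functions $b_i$ and pointwise independent smooth vector fields $Y_i$. The fiber $S_x$ affinely spans $A(x)$, since otherwise $Q_\nu=0$ for a nonzero normal parallel to $A(x)$.

Up to sign, the Poisson bracket of $\langle Y_i,v\rangle-b_i$ and $\langle Y_j,v\rangle-b_j$ is
$$\langle[Y_i,Y_j],v\rangle-Y_ib_j+Y_jb_i.\tag{16}$$
This function is affine in $v$ and vanishes on $S_x$, and hence on $A(x)$. It follows that $[Y_i,Y_j]$ lies in the span of the $Y_l$. By the Frobenius theorem, there are local coordinates $x=(y,t)\in\mathbb R^m\times\mathbb R^{n-m}$ in which this span is generated by the fields $\partial/\partial t_i$.

A smooth change of coordinates acts on subdifferential graphs by a symplectic map that is linear on each fiber. The addition of a smooth function to $f$ acts by a symplectic map that translates each fiber. Both operations preserve our hypotheses and assertion (b).

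We may therefore take $Y_i=\partial/\partial t_i$. The vanishing of (16) now reads $\partial b_j/\partial t_i=\partial b_i/\partial t_j$, so $b=\nabla_t\varphi$ for a smooth function $\varphi$. After subtracting $\nabla\varphi$ from $F$, the $t$-components of $v$ vanish on $\Sigma$. Their Hamiltonian fields, which generate translations in $t$, are then tangent to $\Sigma$. Thus, locally,
$$\Sigma=\{((y,t),(w,0))\mid(y,w)\in\Sigma'\},$$
where $\Sigma'\subset\mathbb R^m\times\mathbb R^m$ is coisotropic and projects submersively.

If $m=0$, a constant function satisfies (b). If $m\ge1$, Case 1 applies to $\Sigma'$, and we regard the resulting function of $y$ as a function of $(y,t)$. □

For values of low or full dimension, nondegeneracy need not be assumed. This covers all smooth Lipschitz-like mappings in the plane.

**Corollary 5.2.** *Let $F$ be a smooth Lipschitz-like mapping around $(\bar x,\bar v)$ with $d$-dimensional values, where $d\in\{0,1,n\}$. Then assertion* (a) *holds if and only if, near $(\bar x,\bar v)$, the graph is coisotropic and the values are relatively open subsets of affine subspaces.*

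*Proof.* Mappings with such flat values are of saddle type, so sufficiency follows from Theorem 5.1. For necessity, coisotropy follows from the same theorem, and flatness needs proof only when $d=1$. A curve with nonzero curvature has a definite second fundamental form. Applying (a) $\Rightarrow$ (c) at all nearby points, we see that the curvature of the values vanishes identically. □

The next result concerns constant subdifferentials, which are Lipschitz-like with modulus zero.

**Corollary 5.3.** (i) *Let $S\subset\mathbb R^n$ be a bounded connected submanifold with zero mean curvature. Then there is a Lipschitz function $f$ with $\partial f(x)=\overline S$ for all $x\in B_1(0)$. This applies, in particular, to every bounded connected complex submanifold of $\mathbb C^k=\mathbb R^{2k}$.*

(ii) *If $S$ is a compact submanifold of positive dimension, no lsc function satisfies $\partial f(x)=S$ on a nonempty open set.*

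*Proof.* (i) The case of a point is trivial. By adding a linear function and composing with an orthogonal projection, we may assume that $S$ affinely spans $\mathbb R^n$. Then $S$ has the Hopf property by Proposition 4.2(ii).

Put $\Sigma:=B_3(0)\times S$ and $X:=\overline B_1(0)$, and fix $p\in S$. Let $\varphi$ be a diffeomorphism near $p$ that straightens $S$. The map
$$(x,v)\mapsto\big(\nabla\varphi(v)^{-\mathsf T}x,\ \varphi(v)\big)$$
preserves $\langle x,dv\rangle$ and so is symplectic. Normalize $\varphi$ so that $\varphi(p)=0$ and $\nabla\varphi(p)=I$. For small $\delta$, the restriction of this map to the preimage of $B_{5/2}(0)\times B_\delta(0)$ is a chart for $\Sigma$ that contains $\overline B_2(0)\times\{p\}$. Hence $(\overline B_2(0),\langle p,\cdot\rangle)$ is a patch, and Theorem 4.7 applies.

(ii) Let $q$ be a point of $S$ farthest from the origin. Then $q$ is normal to $S$ at $q$, and $Q_q(\tau)\le-|\tau|^2$. The constant mapping $F\equiv S$ is therefore of convex type there, and Theorem 5.1 excludes it. □

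For a Hamiltonian that is convex in the gradient variable, Barron and Jensen [2] characterized viscosity solutions by requiring the equation to hold for every subgradient. At a saddle point of the Hamiltonian, the same requirement allows subdifferentials of the largest possible dimension at every point.

**Corollary 5.4.** *Let $H(t,x,p)$ be smooth, and let $u$ be a smooth solution of $u_t+H(t,x,\nabla_xu)=0$ near $(\bar t,\bar x)$. Put $\bar p:=\nabla_xu(\bar t,\bar x)$, and suppose that $\nabla^2_{pp}H(\bar t,\bar x,\bar p)$ is indefinite. Then, for every small $r>0$, there is a ball centered at $(\bar t,\bar x)$ on which $u$ is a uniform limit of Lipschitz functions $f$ satisfying*
$$\partial f(t,x)=\big\{(-H(t,x,p),\,p)\ \big|\ |p-\bar p|\le r\big\}$$
*at every point.*

*Proof.* Let $\Sigma$ consist of the points $\big((t,x),(-H(t,x,p),p)\big)$ with $(t,x)$ in a small open ball around $(\bar t,\bar x)$ and $|p-\bar p|<r$. It is a hypersurface, and hence coisotropic. Its fibers are connected, and their second fundamental forms for nonzero normals are nonzero multiples of $\nabla^2_{pp}H$. On a smaller ball, $u$ is given by a single patch. Apply Proposition 4.2(i) and Theorem 4.7. □

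**Remark 5.5.** Theorem 5.1 does not decide the degenerate case in general. Theorem 4.7 covers part of it. For instance, the complex curve $\{(z,z^2,z^3)\mid|z|<1\}\subset\mathbb R^6$ affinely spans $\mathbb R^6$ and has no definite second fundamental form, but at the origin it has a nonzero normal with $Q_\nu=0$. The corresponding constant mapping is thus degenerate, yet it is locally a subdifferential by Corollary 5.3. We leave open the classification of the remaining degenerate mappings, as well as that of mappings with nonsmooth graphs or on infinite-dimensional Hilbert spaces.

## References

[1] M. Bačák, J.M. Borwein, A. Eberhard, B.S. Mordukhovich: *Infimal convolutions and Lipschitzian properties of subdifferentials for prox-regular functions in Hilbert spaces.* J. Convex Anal. 17 (2010), 737–763.

[2] E.N. Barron, R. Jensen: *Semicontinuous viscosity solutions for Hamilton–Jacobi equations with convex Hamiltonians.* Comm. Partial Differential Equations 15 (1990), 1713–1742.

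[3] M. Bivas, A. Daniilidis, M. Quincampoix: *Characterization of Filippov representable maps and Clarke subdifferentials.* arXiv:2003.00436.

[4] D. Borwein, J.M. Borwein, X. Wang: *Approximate subgradients and coderivatives in $\mathbb R^n$.* Set-Valued Anal. 4 (1996), 375–398.

[5] J.M. Borwein, W.B. Moors, X. Wang: *Generalized subdifferentials: a Baire categorical approach.* Trans. Amer. Math. Soc. 353 (2001), 3875–3893.

[6] P. Cannarsa, C. Sinestrari: *Semiconcave functions, Hamilton–Jacobi equations, and optimal control.* Birkhäuser, Boston, 2004.

[7] B. Dacorogna, P. Marcellini: *Implicit partial differential equations.* Birkhäuser, Boston, 1999.

[8] A. Daniilidis, R. Deville, S. Tapia-García: *All convex bodies are in the subdifferential of some everywhere differentiable locally Lipschitz function.* arXiv:2405.09206.

[9] D. Gilbarg, N.S. Trudinger: *Elliptic partial differential equations of second order.* Second edition, Springer, Berlin, 1983.

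[10] L. Hörmander: *The analysis of linear partial differential operators III.* Springer, Berlin, 1985.

[11] M. Kashiwara, P. Schapira: *Sheaves on manifolds.* Springer, Berlin, 1990.

[12] G. Katriel: *Are the approximate and the Clarke subgradients generically equal?* J. Math. Anal. Appl. 193 (1995), 588–593.

[13] A.B. Levy, R.A. Poliquin: *Characterizing the single-valuedness of multifunctions.* Set-Valued Anal. 5 (1997), 351–364.

[14] R.T. Rockafellar, R.J-B. Wets: *Variational analysis.* Springer, Berlin, 1998.

[15] N. Vichery: *Homological differential calculus.* arXiv:1310.4845.
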